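\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[shortlabels]{enumitem}
\usepackage[margin=2.6cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Loss}{\mathcal{L}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\tp}{^{\intercal}}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Elliptical Extreme Quantile Regions in Arbitrary Dimension:\\
Minimax Rates and Extrapolation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The extreme quantile regions of an elliptical distribution depend on a location
vector and a scatter matrix, and errors in these are magnified in the tail. We
determine the minimax rate for estimating such a region, without logarithmic
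gaps, as a function of the sample size $n$, the dimension $d$, the level $p$ and
the extreme value index $\gamma$. The scatter matrix is unrestricted, and $d$
may be far larger than $n$. For $\gamma\geq-1/2$ the rate does not depend on
$d$. For $\gamma<-1/2$, consistent estimation is possible exactly when $np$ is
of larger order than $\min\{d^2,n^{1+1/(2\gamma)}\}$. One estimator attains all
these rates. We also show that extrapolation beyond the sample works in every
dimension when $\gamma>-1/2$, and that this threshold cannot be lowered.
\end{abstract}

\noindent\textbf{AMS subject classification:} 62G32, 62H12, 62C20

\section{Introduction}
\label{sec:intro}

An extreme quantile region consists of the most outlying values of a random
vector and has a prescribed small probability $p$. Under ellipticity it is the
exterior of an ellipsoid, whose radius is a high quantile of the generating
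variate. The values of this variate are hidden, because the location and the
scatter are unknown. Tail inference is therefore based on estimated Mahalanobis
distances.

Pere, Ilmonen and Viitasaari \cite{PIV25} bounded the effect of such erroneous
observations on the moment estimator. They deduced that the region can be
estimated consistently if the dimension is fixed, the location and the scatter
are estimated at the rate $\sqrt n$, and the extreme value index satisfies
$\gamma>-1/2$. Their conditions are sufficient, and it is natural to ask which
of them are forced by the problem. What is lost when $\gamma\le-1/2$? And what
remains possible when the dimension is so large that the scatter cannot be
estimated at all?

This article answers both questions. The earlier results on extreme regions that
we know of concern a fixed dimension. Regions defined by density and by
halfspace depth were treated under multivariate regular variation in
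\cite{CEH11} and \cite{HE17}. For heavy-tailed elliptical distributions, the
Hill estimator with estimated location and scatter was analyzed in \cite{HDI19},
and the corresponding regions in \cite{PIV24}. Work on the generating variate in
high dimension has had other aims. In \cite{RKN23}, the authors proved
concentration of the weights of Tyler's estimator when $d/n$ stays below one,
and in \cite{OPP23} these weights were used to fit a parametric tail. In
\cite{KBF18}, the authors estimated moments of the generating variate from small
blocks of coordinates. We are not aware of earlier minimax bounds for elliptical
extreme quantile regions.

Our main result is Theorem~\ref{thm:minimax}. With $\kappa=\max\{0,-\gamma\}$,
it shows that the minimax relative error over a nonparametric class of tails of
index $\gamma$ is of the order
\[
\min\left\{1,\ \frac1{\sqrt{np}}
+\min\left\{\frac{1}{\sqrt n\,p^{\kappa}},
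\left(\frac{d^2}{np}\right)^{\kappa}\right\}\right\},
\]
uniformly in $n$, $d$ and $p$. The term $(np)^{-1/2}$ is present even if the
location and the scatter are known. The other term is the price of not knowing
them. It matters only for $\gamma<-1/2$, and it stops growing with $d$ before
$d$ reaches $\sqrt n$. Levels with $np=O(1)$ require a tail that can be
extrapolated. For smooth tails with $\gamma>-1/2$, Theorem~\ref{thm:tv} shows
that the largest estimated distances are close in total variation to the largest
true ones, uniformly in $d$. Theorem~\ref{thm:moment} extends the consistency
theorem of \cite{PIV25} to arbitrary dimension.

The upper bounds combine two estimates of the Mahalanobis distance. The first
uses only a small multiple of $n$ coordinates; the idea of learning about the
generating variate from a subvector appears in \cite{KBF18}. The second is given
by the smallest ellipsoid that contains the data, an estimator that goes back at
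least to \cite{Tit78}. We analyze it by a small-ball argument in the spirit of
\cite{KM15}. That $-1/2$ separates regular from faster rates is classical in
univariate endpoint estimation \cite{Smi85}. For the lower bound, we move the
inverse scatter matrix in a data-dependent direction that changes the distance
of a new observation but leaves the distances of about $d^2$ extreme
observations unchanged. The same count of constraints governs the ellipsoid
fitting problem of \cite{SPW13}.

Section~\ref{sec:prelim} introduces the model and the classes of tails.
Section~\ref{sec:main} contains the minimax results and the estimator, and
Section~\ref{sec:extra} treats extrapolation. All proofs are in the Appendix.

\section{Notations and Preliminaries}
\label{sec:prelim}

Let $d\ge2$. The observations are independent copies of
\begin{equation}\label{eq:model}
X=\mu+R\,\Sigma^{1/2}S,
\end{equation}
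where $\mu\in\RR^d$, the matrix $\Sigma$ is positive definite, $S$ is uniform on
the unit sphere, and the generating variate $R>0$ is independent of $S$. We
always assume that the distribution function $F$ of $R$ is absolutely
continuous. Our assumptions and targets are not affected by moving a constant
factor from $R$ to $\Sigma^{1/2}$, so we do not normalize $\Sigma$.

Write $\bar F=1-F$, $U(t)=F^{\leftarrow}(1-1/t)$, $r_q=U(1/q)$ and
$\|x\|_\Sigma=(x\tp\Sigma^{-1}x)^{1/2}$. The target and the loss of an estimator
$\hat Q$ are
\[
Q_p=\{x:\|x-\mu\|_\Sigma\ge r_p\},\qquad
\Loss(\hat Q)=\frac{P(\hat Q\,\triangle\,Q_p)}{p},
\]
where $P$ is the law of $X$. This is the loss used in
\cite{CEH11,HE17,PIV25}. An estimator is any set whose indicator is a measurable
function of $x$ and the data.

Order statistics are written in decreasing order, $R_{(1)}\ge R_{(2)}\ge\cdots$.
We denote the Euclidean and operator norms by $\|\cdot\|$, and the Frobenius
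norm by $\|\cdot\|_F$. For a function $f$ on the sphere,
$\|f\|_j=(\E|f(S)|^j)^{1/j}$.

Let $g$ and $\bar G$ be the density and the survival function of $\ln R$, and
let $\lambda=g/\bar G$ be its hazard rate. We fix $p_0\in(0,1/2]$, which marks
the beginning of the tail, and put $r_*=r_{p_0}$. Throughout, $0<p\le p_0/4$ and
\[
\Lambda(p)=1\vee\operatorname*{ess\,sup}\{\lambda(y):p/4\le\bar G(y)\le p_0\}.
\]

\begin{definition}
For $\kappa\ge0$ and $K\ge1$, the class $\mathcal F(\kappa,K)$ consists of all
$F$ such that
\[
K^{-1}\bar G^{-\kappa}\le\lambda\le K\bar G^{-\kappa}
\quad\text{almost everywhere on }\{0<\bar G\le p_0\}.
\]
\end{definition}

The letters $c$ and $C$ denote positive constants that may change from line to
line. They may depend on $\kappa$, $K$ and $p_0$, but never on sample sizes,
$d$, $p$, $\mu$ or $\Sigma$. We write $x\asymp y$ if $cx\le y\le Cx$.
Integration shows that, for $F\in\mathcal F(\kappa,K)$,
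\begin{equation}\label{eq:spacing}
\ln\frac{r_q}{r_{q'}}\asymp\int_q^{q'}x^{\kappa-1}\,\mathrm dx,
\qquad 0<q<q'\le p_0 .
\end{equation}
In particular, $R$ is bounded if $\kappa>0$.

We next relate $\kappa$ to the extreme value index. Recall that $F$ has index
$\gamma$ if $(U(tx)-U(t))/a(t)\to(x^\gamma-1)/\gamma$ as $t\to\infty$, for all
$x>0$ and some positive function $a$. We write $U\in2ERV_{\gamma,\rho}$ for the
usual second-order refinement with parameter $\rho$, see
\cite[Section 2.3]{dHF06}. Suppose, as in \cite{PIV25}, that $\rho<0$ and that
the density of $R$ is eventually decreasing. Then $t^{-\gamma}a(t)$ has a finite
positive limit, see \cite[Lemma 4]{PIV25}. Moreover, $q\mapsto r_q$ is convex
near zero. Since convergence of convex functions to a smooth limit implies
convergence of their derivatives, $tU'(t)\sim a(t)$. Hence, as $t\to\infty$,
\begin{equation}\label{eq:hazard}
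\lambda(\ln U(t))=\frac{U(t)}{tU'(t)}\sim\frac{U(t)}{a(t)}
\sim\text{const}\cdot
\begin{cases}1,&\gamma>0,\\ \ln t,&\gamma=0,\\ t^{-\gamma},&\gamma<0.\end{cases}
\end{equation}
Every such $F$ with $\gamma\ne0$ thus belongs to $\mathcal F(\kappa,K)$ with
$\kappa=\max\{0,-\gamma\}$, for suitable $K$ and $p_0$. The case $\gamma=0$ is
covered in Remark~\ref{rem:general}.

\section{Main Results}
\label{sec:main}

In this section, infima are taken over all estimators based on $n$ observations.
Put
\[
h=\min\left\{n^{-1/2},\left(\frac{d^2}{n}\right)^{\kappa}\right\},\qquad
\psi=\min\left\{1,\ \frac1{\sqrt{np}}+\frac{h}{p^\kappa}\right\}.
\]

\begin{theorem}\label{thm:minimax}
There is an estimator $\hat Q_p$, which does not depend on $\kappa$, $K$ or
$p_0$, with the following property. Let $\kappa\ge0$ and $K\ge K_0(\kappa)$,
where $K_0(\kappa)$ is a suitable constant. Then, for all $n\ge1$, $d\ge2$ and
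$0<p\le p_0/4$,
\[
c\,\psi\le\inf_{\hat Q}\sup_{\mu,\Sigma,F}\E\min\{1,\Loss(\hat Q)\}
\le\sup_{\mu,\Sigma,F}\E\,\Loss(\hat Q_p)\le C\,\psi,
\]
where the suprema run over all $\mu\in\RR^d$, all positive definite $\Sigma$ and
all $F\in\mathcal F(\kappa,K)$.
\end{theorem}

\begin{remark}
If $\kappa\le1/2$, then $\psi\asymp\min\{1,(np)^{-1/2}\}$ in every dimension. If
$\kappa>1/2$, then uniformly consistent estimation is possible if and only if
\[
\frac{np}{\min\{d^2,\ n^{1-1/(2\kappa)}\}}\to\infty .
\]
For example, if the density of $R$ jumps to zero at its endpoint, so that
$\gamma=-1$, then the expected number of observations in $Q_p$ must be large
compared to $\min\{d^2,\sqrt n\}$.
\end{remark}

The next theorem concerns a single $F$. Its lower bounds hold even if $F$ and
$\mu$ are known, so they measure the cost of the unknown scatter alone. Let
$\underline g(s)$ be the essential infimum of $g$ over
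$[\ln r_p-s,\ln r_p+s]$. For $\kappa>0$, let $F_\kappa$ be the distribution
under which $-2\ln R$ is gamma distributed with shape $1/\kappa$ and scale $1$.
It has extreme value index $-\kappa$.

\begin{theorem}\label{thm:single}
\begin{enumerate}[(i)]
\item There is an estimator $\hat Q_p'$ such that, for all $\mu$, $\Sigma$ and
$F$,
\[
\E\,\Loss(\hat Q'_p)\le
C\left(\frac1{\sqrt{np}}+\frac{\Lambda(p)}{\sqrt n}\right).
\]
\item There is an absolute constant $C_0$ such that the following holds whenever
$d^2\ge C_0n$. Fix $\mu=0$ and any $F$. If $0<s\le cn^{-1/2}$ and
$\bar F(r_pe^{-s})\le2p$, then
\begin{equation}\label{eq:lower}
\inf_{\hat Q}\sup_\Sigma\E\min\{1,\Loss(\hat Q)\}
\ge\frac{c\,s\,\underline g(s)}{p}.
\end{equation}
\item If $\mu=0$ and $F=F_\kappa$ with $\kappa>1/2$, then \eqref{eq:lower} holds
in every dimension $d\ge2$, provided that $0<s\le ch$ and
$\bar F(r_pe^{-s})\le2p$.
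\end{enumerate}
\end{theorem}

\begin{remark}\label{rem:general}
By part (i), the dimension-free rate $(np)^{-1/2}$ is attained whenever
$\Lambda(p)=O(p^{-1/2})$. By \eqref{eq:hazard}, this includes a fixed generating
variate with $\gamma=0$. The dimension can still enter through $F$. For normal
data, the density of $\sqrt{2d}\,\ln(R/\sqrt d)$ converges locally uniformly to
the standard normal density. For fixed $p$, both $\Lambda(p)$ and
$\underline g(d^{-1/2})$ are then of order $\sqrt d$, and parts (i) and (ii)
show that consistency is possible exactly when $d=o(n)$. Multivariate
$t$-distributions behave differently, see Remark~\ref{rem:t}.
\end{remark}

We now construct the estimators. The scatter matrix need not be estimated well.
It is enough to approximate the distance of a new observation, up to a constant
factor.

\begin{definition}\label{def:score}
A score is a function $T(x)=\|Mx-w\|$, where $M$ is a nonzero matrix with $d$
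columns and $w$ is a vector. Put $\sigma_T^2=\tr(M\Sigma M\tp)/d$. For $r>0$ and
$\|s\|=1$, expand
\[
T(\mu+r\Sigma^{1/2}s)^2/\sigma_T^2=u_2(s)\,r^2+u_1(s)\,rr_*+u_0\,r_*^2 .
\]
Here $u_2$ is a quadratic form with $\E u_2(S)=1$, $u_1$ is a linear form, and
$u_0\ge0$ is a constant. The error of $T$ is
$H(T)=\|u_2-1\|_2+\|u_1\|_2+u_0$.
\end{definition}

Multiplying $T$ by a positive constant does not change $H(T)$. We write
$\hat R=T(X)/\sigma_T$. The factor $\sigma_T$ is unknown, but it cancels from
all estimators below. From a pilot sample $X_1,\dots,X_N$, $N\ge3$, we compute
two scores.

\emph{The subvector score.} Let $m=\min\{d,\lceil c_0N\rceil\}$, where $c_0$ is
a small absolute constant, and let $x'$ denote the first $m$ coordinates of $x$.
Put $N'=\lfloor N/3\rfloor$ and $Z_i=X'_{2i}-X'_{2i-1}$ for $i\le N'$. For
nonzero $u,v\in\RR^m$, let $\hat\tau(u,v)$ be the proportion of indices with
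$(u\tp Z_i)(v\tp Z_i)>0$, and for positive definite $V$ let
\[
\tau_V(u,v)=\frac12+\frac1\pi\arcsin\frac{u\tp Vv}{\sqrt{u\tp Vu\;v\tp Vv}} .
\]
Choose a positive definite $\hat V$ that minimizes
$\sup_{u,v}|\hat\tau-\tau_V|$ up to $1/N$, say the first such matrix in a list
of those with rational entries. Let $\hat w$ be the coordinatewise median of the
vectors $\hat V^{-1/2}X_i'$, $2N'<i\le3N'$. Set
$T_1(x)=\|\hat V^{-1/2}x'-\hat w\|$.

\emph{The enclosing score.} If $N>d$, let
$\{x:(x-\beta)\tp A(x-\beta)\le1\}$ be the ellipsoid of least volume that
contains the pilot sample. Set $T_2(x)=\|A^{1/2}(x-\beta)\|$.

\begin{lemma}\label{lem:scores}
\begin{enumerate}[(i)]
\item For all $d$, $\mu$, $\Sigma$, $F$ and $j\ge1$, we have
$\E\min\{1,H(T_1)\}^j\le C_jN^{-j/2}$, where $C_j$ depends only on $j$.
\item If $F\in\mathcal F(\kappa,K)$ and $N>d$, then
$\E\min\{1,H(T_2)\}\le C(d^2/N)^\kappa$.
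\end{enumerate}
\end{lemma}

The estimator $\hat Q_p$ uses three disjoint subsamples of size
$N=\lfloor n/3\rfloor$. If $Np<1$, it is the empty set. Otherwise it is defined
as follows.
\begin{enumerate}
\item The first subsample is the pilot sample.
\item Let $l=\lceil d\sqrt N\rceil$, and evaluate $T_1$ on the second subsample.
Set $T=T_2$ if $8l\le N/\ln N$ and the logarithms of the $l$th and the $8l$th
largest values differ by at most $N^{-1/4}$. Otherwise set $T=T_1$.
\item Let $\hat t$ be the $\lceil Np\rceil$th largest value of $T$ on the third
subsample, and set $\hat Q_p=\{x:T(x)\ge\hat t\}$.
\end{enumerate}
The last step is the usual calibration of a tolerance region by an order
statistic. The estimator $\hat Q_p'$ is the same, except that it always takes
$T=T_1$.

\begin{remark}
The matrix $\hat V$ rests on the arcsine formula for Kendall's tau
\cite{LMS03}, and we chose it because its analysis is short. The proof uses only
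that its relative error in operator norm, up to scale, is of order $\sqrt{m/N}$
with sub-Gaussian tails. By \cite[Theorem 1.1]{LR25}, Tyler's estimator computed
from the $Z_i$ has this property too, and it is much easier to compute.
\end{remark}

\begin{remark}
Unlike the estimators of \cite{PIV24,PIV25}, ours are not affine equivariant.
This is unavoidable. If $d\ge n$, any two points outside the affine hull of the
data are related by an invertible affine map that fixes the data (compare
\cite{Tyl10}). An equivariant region therefore has probability $0$ or $1$, and
its loss is at least $1$. Note also that for $m<d$ our region is the exterior of
a cylinder. It is close to $Q_p$ under $P$, which does not imply closeness in
volume.
\end{remark}

\section{Extrapolation Beyond the Sample in Arbitrary Dimension}
\label{sec:extra}

The classes $\mathcal F(\kappa,K)$ are too large to allow estimation when
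$np=O(1)$. Under stronger assumptions on the tail, univariate extreme value
methods reach such levels. We show that, for $\gamma>-1/2$, they can be applied
to the subvector score in any dimension.

In this section $T_1$ is computed from a pilot sample of size $N$, and
$X_1,\dots,X_n$ is a further independent sample. We write
$R_i=\|X_i-\mu\|_\Sigma$ and $\hat R_i=T_1(X_i)/\sigma_{T_1}$, and collect these
into the vectors $\bm R$ and $\hat{\bm R}$. Let $\hat x$ be a positive scale
equivariant statistic. We compare
\begin{equation}\label{eq:extra}
\hat Q=\bigl\{x:T_1(x)\ge\hat x\bigl(T_1(X_1),\dots,T_1(X_n)\bigr)\bigr\}
\end{equation}
with the region $Q^\circ=\{x:\|x-\mu\|_\Sigma\ge\hat x(\bm R)\}$ of an oracle
who knows $\mu$ and $\Sigma$.

\subsection{Reduction to the Univariate Problem}

We use the following smoothness condition, with $0\le\kappa<1/2$ and $K>0$.
\begin{enumerate}[label={(A\arabic*)}]
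\item\label{a:smooth} The density $g$ is locally absolutely continuous on
$[\ln r_*,\infty)$, and $|g'|\le Kg\,\bar G^{-\kappa}$ almost everywhere on
$\{0<\bar G\le p_0\}$.
\end{enumerate}

\begin{theorem}\label{thm:tv}
Assume \ref{a:smooth} and let $1\le k\le np_0/4$. For all $d$, $\mu$ and
$\Sigma$, the total variation distance between the laws of
$(\hat R_{(1)},\dots,\hat R_{(k)})$ and $(R_{(1)},\dots,R_{(k)})$ is at most
\[
\delta=C\sqrt{\frac nN}\left(\frac kn\right)^{1/2-\kappa}
+\frac{C\sqrt n}{N}+e^{-k/4}.
\]
Furthermore, if $\hat x$ depends only on the $k$ largest observations, then for
all $\varepsilon,\varepsilon'\in(0,1/2]$,
\begin{equation}\label{eq:oracle}
\PP\bigl(\Loss(\hat Q)>\varepsilon+\varepsilon'\bigr)\le
\PP\bigl(\Loss(Q^\circ)>\varepsilon\bigr)+\delta
+\frac{C}{Np^{2\kappa}\varepsilon'^2}.
\end{equation}
\end{theorem}

Suppose that $k\to\infty$ and $k/n\to0$. Then $\delta\to0$ already for
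$N=\lceil n(k/n)^{1/2-\kappa}\rceil=o(n)$. Every scale invariant estimator, test
or confidence interval based on the $k$ largest observations then has the same
limiting behavior as it has with the true distances. For $N=n$, the last term
of \eqref{eq:oracle} vanishes as soon as $np^{2\kappa}\to\infty$, which allows
$p$ to be much smaller than $1/n$.

\begin{remark}\label{rem:t}
The bounds are nonasymptotic, so $F$ may vary with $d$. For the multivariate
$t$-distribution with $\nu$ degrees of freedom, $\ln R$ is, up to a shift, the
sum of the independent variables $\frac12\ln\chi^2_d$ and
$-\frac12\ln\chi^2_\nu$. Both have log-concave densities, and the second density
multiplied by $e^{\nu y}$ is increasing. Convolution preserves these properties.
Hence $g'\ge-\nu g$, so that $g\le\nu\bar G$, and above the median
log-concavity gives $g'/g\le g/(1-\bar G)\le\nu$. Thus \ref{a:smooth} holds with
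$\kappa=0$ and $K=\nu$ in every dimension.
\end{remark}

\subsection{Consistency of the Moment-Based Region}

For the moment estimator of \cite{DEH89}, condition \ref{a:smooth} is not
needed. Put $t_n=k/(np)$,
$M^{(j)}=k^{-1}\sum_{i=1}^k(\ln R_{(i)}-\ln R_{(k+1)})^j$ and
$\hat\gamma_-=1-\frac12\bigl(1-(M^{(1)})^2/M^{(2)}\bigr)^{-1}$. The estimators
of the index and of the quantile are
\[
\hat\gamma_M(\bm R)=M^{(1)}+\hat\gamma_-,\qquad
\hat x_p(\bm R)=R_{(k+1)}\left(1+M^{(1)}(1-\hat\gamma_-)
\frac{t_n^{\hat\gamma_M}-1}{\hat\gamma_M}\right).
\]
Let $q_\gamma(t)=\int_1^ts^{\gamma-1}\ln s\,\mathrm ds$. The following
assumptions, in which $F$ is fixed and $n\to\infty$, are taken from
\cite[Theorem 2]{PIV25}.
\begin{enumerate}[start=2,label={(A\arabic*)}]
\item\label{a:tail} The density of $R$ is eventually decreasing, and
$U\in2ERV_{\gamma,\rho}$ with $\gamma>-1/2$, $\rho<0$ and $\gamma\ne\rho$.
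\item\label{a:k} $k\to\infty$, $k/n\to0$, and $\sqrt k\,A_0(n/k)$ has a finite
limit, where $A_0$ is the second-order auxiliary function of $\ln U$.
\item\label{a:p} $np=O(1)$ and $q_\gamma(t_n)/(t_n^\gamma\sqrt k)\to0$.
\end{enumerate}

\begin{theorem}\label{thm:moment}
Assume \ref{a:tail}--\ref{a:p}, and let $d$, $\mu$ and $\Sigma$ depend on $n$ in
an arbitrary way. Let $\hat Q$ be given by \eqref{eq:extra} with $N=n$ and
$\hat x=\hat x_p$. Then
\[
\sqrt k\bigl(\hat\gamma_M(\hat{\bm R})-\hat\gamma_M(\bm R)\bigr)
\stackrel{\PP}{\to}0\qquad\text{and}\qquad\Loss(\hat Q)\stackrel{\PP}{\to}0 .
\]
\end{theorem}

Besides allowing any dimension, this dispenses with condition (A8) of
\cite{PIV25}, which requires $\sqrt{k/n}\,(t_n^\gamma-1)/\gamma=O(1)$.

\begin{remark}
The restriction $\gamma>-1/2$ cannot be removed. Let $np=O(1)$ and
$\kappa\ge1/2$. By Theorem~\ref{thm:single}(ii) and \eqref{eq:glower} below, if
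$d^2\ge C_0n$ then no estimator is consistent uniformly in $\Sigma$, for any
$F\in\mathcal F(\kappa,K)$, even if $F$ is known. For $\kappa>1/2$ and
$F=F_\kappa$, part (iii) gives the same conclusion already in the plane.
\end{remark}

\appendix

\section{Proofs of Section~\ref{sec:main}}

We use two standard facts. First, for a symmetric matrix $B$,
\begin{equation}\label{eq:quad}
\E(S\tp BS)^2=\frac{(\tr B)^2+2\|B\|_F^2}{d(d+2)}.
\end{equation}
Second, let $\Delta$ be the largest difference between empirical and true
probabilities, for $N$ independent observations and a class of sets of
Vapnik--Chervonenkis (VC) dimension at most $v$. By
\cite[Theorem 8.3.23]{Ver18} and the bounded differences inequality,
\begin{equation}\label{eq:vc}
\PP\bigl(\Delta>C\sqrt{v/N}+x\bigr)\le e^{-2Nx^2},\qquad x>0.
\end{equation}
The sets $\{f>0\}$, with $f$ in a linear space of dimension $v$, have VC
dimension at most $v$. A bounded number of unions and intersections increases
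this bound by a constant factor.

For a score $T$, write $H=H(T)$ and $\xi=|u_2-1|+|u_1|+u_0$.
Definition~\ref{def:score} gives
\begin{equation}\label{eq:basic}
|\hat R^2-R^2|\le\xi(S)\,(R\vee r_*)^2 .
\end{equation}
In a sample with $\xi^*=\max_i\xi(S_i)$, each ratio
$(\hat R_i\vee r_*)/(R_i\vee r_*)$ is therefore within $\xi^*$ of one. The same
holds for the order statistics, so
\begin{equation}\label{eq:order}
(1-\xi^*)R_{(j)}>r_*\quad\Longrightarrow\quad
\max_{i\le j}|\hat R_{(i)}/R_{(i)}-1|\le\xi^* .
\end{equation}

\subsection{Upper Bounds}

\begin{lemma}\label{lem:poly}
The following hold with absolute constants.
\begin{enumerate}[(i)]
\item $\|\xi\|_j\le jH$ for all integers $j\ge1$. If $x\ge0$ and $xH\le c$, then
$\E(e^{x\xi(S)}-1)\le CxH$ and $\E\,\xi(S)^2e^{x\xi(S)}\le CH^2$.
\item If $f$ is a polynomial of degree at most two with $\E f(S)\ge0$ and
$\|f\|_2>0$, then $\PP(f(S)>c\|f\|_2)\ge c$.
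\end{enumerate}
\end{lemma}

\begin{proof}
Let $f$ be homogeneous of degree $l\le2$, let $Y$ be a standard normal vector,
and let $j\ge2$. Hypercontractivity \cite[Theorem 5.10]{Jan97} gives
$(\E|f(Y)|^j)^{1/j}\le j(\E f(Y)^2)^{1/2}$. Now $f(Y)=\|Y\|^lf(Y/\|Y\|)$ with
independent factors, and the $L^j$ norm of $\|Y\|^l$ is at least its $L^2$ norm.
Hence $\|f\|_j\le j\|f\|_2$. On the sphere, $u_2-1$ is a quadratic form, so
$\|\xi\|_j\le jH$. Since $j^j\le e^jj!$, we get
$\E(e^{x\xi(S)}-1)\le\sum_{j\ge1}(exH)^j$. The last claim of (i) follows by the
Cauchy--Schwarz inequality.

In (ii), $f$ is, on the sphere, the orthogonal sum of a constant, a linear form
and a traceless quadratic form. Thus $\|f\|_4\le C\|f\|_2$. From
$\|f\|_2^2\le\|f\|_1^{2/3}\|f\|_4^{4/3}$ we obtain $\|f\|_1\ge c\|f\|_2$. As
$\E f(S)\ge0$, the positive part of $f$ has mean at least $\|f\|_1/2$. Apply the
Paley--Zygmund inequality to the positive part.
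\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:scores}]
(i) All constants in this part are absolute. We may assume $N\ge1/c_0$, so that
$m\le2c_0N$. Let $\Sigma'$ be the leading $m\times m$ block of $\Sigma$. Then
$X'=\mu'+R\,\Sigma'^{1/2}OS$ for an $m\times d$ matrix $O$ with orthonormal
rows. The vector $\Sigma'^{-1/2}Z_i$ is rotation invariant and almost surely
nonzero, so $\E\hat\tau=\tau_{\Sigma'}$. Put
$\eta=2\sup|\hat\tau-\tau_{\Sigma'}|+1/N$. The sets
$\{z:(u\tp z)(v\tp z)>0\}$ have VC dimension at most $Cm$. By \eqref{eq:vc},
$\E\eta^j\le C_j(m/N)^{j/2}$. Moreover, if $c_0$ is small enough, $\eta$ is
below any prescribed absolute constant outside an event of probability
$e^{-cN}$.

The choice of $\hat V$ gives $\sup|\tau_{\hat V}-\tau_{\Sigma'}|\le\eta$. For
$m\ge2$, let $b_1$ and $b_m$ be the largest and smallest eigenvalues of
$\Sigma'^{-1/2}\hat V\Sigma'^{-1/2}$, with orthonormal eigenvectors $e_1$ and
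$e_m$. Taking $u,v=\Sigma'^{-1/2}(e_1\pm e_m)$ yields
$(b_1-b_m)/(b_1+b_m)\le\pi\eta$. Rescaling $\hat V$ only rescales $T_1$, so we
may assume that $W=\hat V^{-1/2}\Sigma'^{1/2}$ satisfies $\tr W\tp W=m$. For
small $\eta$ we then have
\begin{equation}\label{eq:W}
\|W\tp W-I\|\le C\eta\le1,
\end{equation}
and for $m=1$ this is trivial.

Put $\beta=\hat w-\hat V^{-1/2}\mu'$, and condition on a $\hat V$ for which
\eqref{eq:W} holds. The coordinate $\beta_i$ is the median of $N'$ independent
copies of $w_iRS^{(1)}$, where $w_i\in(0,\sqrt2\,]$ is the norm of the $i$th row
of $W$ and $S^{(1)}$ is a coordinate of $S$. Let $\Delta_i$ be the Kolmogorov
distance between their empirical and true distribution functions. The density of
$S^{(1)}$ is at least $c\sqrt d$ on $[0,d^{-1/2}]$, and $\PP(R\le r_*)\ge1/2$.
By symmetry,
\[
\Delta_i\ge\PP\bigl(0<w_iRS^{(1)}<|\beta_i|\bigr)
\ge c\min\bigl\{1,|\beta_i|\sqrt d/r_*\bigr\}.
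\]
The Dvoretzky--Kiefer--Wolfowitz inequality gives
$\E\Delta_i^j\le C_jN^{-j/2}$. It also shows that, outside an event of
probability $2me^{-cN}$, we have $|\beta_i|\le Cr_*\Delta_i/\sqrt d$ for all $i$.

Now $T_1(\mu+r\Sigma^{1/2}s)=\|rWOs-\beta\|$ and $\sigma_{T_1}^2=m/d$. Outside
the exceptional events,
\[
u_0=\frac{d\|\beta\|^2}{mr_*^2}\le\frac Cm\sum_{i=1}^m\Delta_i^2,\qquad
\|u_1\|_2^2=\frac{4d\|W\tp\beta\|^2}{m^2r_*^2}\le8u_0 .
\]
Further, $u_2(s)=s\tp Bs$ with $B=(d/m)\,O\tp W\tp WO$ and $\tr B=d$. By
\eqref{eq:quad}, $\|u_2-1\|_2^2\le2\|B-I\|_F^2/d^2$. If $m=d$, this is at most
$C\eta^2/m$. If $m<d$, then $\|B-I\|_F^2\le\|B\|_F^2\le4d^2/m$, and the bound is
at most $8/m\le C/N$. In both cases,
\[
\min\{1,H(T_1)\}^2\le
C\left(\frac{\eta^2}{m}+\frac1N+\frac1m\sum_{i=1}^m\Delta_i^2\right)
\]
outside an event of probability at most $CNe^{-cN}$. Minkowski's inequality
completes the proof of (i).

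(ii) The claim is trivial for $\kappa=0$, so let $\kappa>0$. The enclosing
ellipsoid is affine equivariant. We may thus assume that $\mu=0$, $\Sigma=I$ and
the right endpoint of $F$ is $1$. By \eqref{eq:spacing}, $r_*\ge c$ and
$1-r_q^2\le Cq^\kappa$ for $q\le p_0$. The unit ball contains the sample, so
$\det A\ge1$, and hence $\sigma^2:=\sigma_{T_2}^2=\tr A/d\ge1$.

Let $q_0=C_1d^2/N$ with a large constant $C_1$. If $q_0>p_0$, there is nothing
to prove. Let $q\in[q_0,p_0]$ and $r=r_q$. With probability at least
$1-e^{-Nq/8}$, at least $Nq/2$ observations have $R_i\ge r$. Given the radii,
their directions are independent and uniform. Polynomials of degree at most two
form a space of dimension at most $Cd^2$. By \eqref{eq:vc}, the following
therefore holds with probability at least $1-2e^{-cNq}$: every open hemisphere,
and every set $\{f>c\|f\|_2\}$ from Lemma~\ref{lem:poly}(ii), contains a
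direction $S_i$ with $R_i\ge r$.

On this event the origin lies in the convex hull of the sample. By convexity,
the ellipsoid contains $rS_i$ whenever $R_i\ge r$. Thus the polynomial
$f(s)=T_2(rs)^2-r^2$ satisfies $f(S_i)\le1-r^2$ for all these $i$. On the sphere
it has the orthogonal decomposition
\[
f=\sigma^2r^2(u_2-1)+\sigma^2rr_*u_1
+\bigl[(\sigma^2-1)r^2+\sigma^2r_*^2u_0\bigr].
\]
Both summands in the bracket are nonnegative. Consequently $\E f(S)\ge0$ and
$H(T_2)\le3\|f\|_2/r_*^2$. By the choice of the event, $c\|f\|_2\le1-r^2$. We
have shown that
\[
\PP\bigl(H(T_2)>Cq^\kappa\bigr)\le2e^{-cNq},\qquad q_0\le q\le p_0 .
\]
Apply this with $q=2^iq_0$, and use $\min\{1,H(T_2)\}\le Cq^\kappa$ once
$q>p_0$. This gives
\[
\E\min\{1,H(T_2)\}\le Cq_0^\kappa
\Bigl(1+\sum_{i\ge0}2^{(i+1)\kappa}e^{-c2^i}\Bigr)\le Cq_0^\kappa .\qedhere
\]
\end{proof}

The next lemma converts the error of a score into a relative error of regions.

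\begin{lemma}\label{lem:region}
Let $T$ be a fixed score with $H\Lambda(p)\le c$, and let $t$ satisfy
$p/2\le\bar F(t)\le2p$. Then
$\PP(\ind\{\hat R\ge t\}\ne\ind\{R\ge t\})\le CpH\Lambda(p)$.
\end{lemma}

\begin{proof}
Put $q=\bar F(t)\le p_0/2$. Condition on $S$, and write $\xi=\xi(S)$ and
$x=\Lambda(p)\xi\ge\xi$.

If $R<t\le\hat R$, then \eqref{eq:basic} gives $R\vee r_*\ge te^{-\xi}$. Suppose
that $qe^x<p_0$. Integrating the hazard rate gives
$\bar F(te^{-\xi})\le qe^x<p_0$. Hence $te^{-\xi}>r_*$, so the event implies
$te^{-\xi}\le R<t$ and has probability at most $q(e^x-1)$. If instead
$qe^x\ge p_0$, then $q(e^x-1)\ge p_0/2$. In both cases the probability is at
most $2q(e^x-1)/p_0$.

If $\hat R<t\le R$ and $x\le1/2$, then \eqref{eq:basic} gives
$R\le t(1-\xi)^{-1/2}\le te^\xi$. Since $\bar F(te^\xi)\ge qe^{-x}$, this event
has probability at most $qx$. If $x>1/2$, its probability is at most $q\le2qx$.

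The total conditional probability is thus at most $Cq(e^x-1)$. Now take the
expectation over $S$ and use Lemma~\ref{lem:poly}(i).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:single}(i) and of the upper bound in
Theorem~\ref{thm:minimax}]
If $Np<1$, the loss equals $1$ and $np\le4$, so both bounds hold. Let $Np\ge1$,
and let $\hat Q$ denote either estimator. Condition on the first two subsamples.
The variable $T(X)$ has a continuous distribution, so $P(\hat Q)$ is beta
distributed with parameters $\lceil Np\rceil$ and $N+1-\lceil Np\rceil$. Hence
$\E|P(\hat Q)-p|\le C\sqrt{p/N}$. The sets $\hat Q$ and
$Q'=\{T\ge\sigma_Tr_p\}$ are nested. Therefore
\[
P(\hat Q\triangle Q_p)\le|P(\hat Q)-P(Q')|+P(Q'\triangle Q_p)
\le|P(\hat Q)-p|+2P(Q'\triangle Q_p).
\]
We also have $P(\hat Q\triangle Q_p)\le|P(\hat Q)-p|+2p$. Use the first bound
and Lemma~\ref{lem:region} if $H\Lambda(p)\le c$, and the second otherwise. This
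gives
\begin{equation}\label{eq:risk}
\E\,\Loss(\hat Q)\le\frac{C}{\sqrt{Np}}
+C\min\bigl\{1,\ \Lambda(p)\,\E\min\{1,H(T)\}\bigr\}.
\end{equation}
With Lemma~\ref{lem:scores}(i), this proves Theorem~\ref{thm:single}(i).

Now let $F\in\mathcal F(\kappa,K)$, so that $\Lambda(p)\le Cp^{-\kappa}$. Put
$h_1=N^{-1/2}$ and $h_2=(d^2/N)^\kappa$. By \eqref{eq:risk}, it remains to show
that the selected score satisfies
\begin{equation}\label{eq:select}
\E\min\{1,H(T)\}\le C\min\{h_1,h_2\}.
\end{equation}
Since $\min\{h_1,h_2\}\ge N^{-\kappa-1/2}$, we may assume that $N$ is large and
discard events of probability $O(N^{-\kappa-1/2})$. If $8l>N/\ln N$, then
$T=T_1$ and $h_2\ge c(\ln N)^{-2\kappa}\ge ch_1$, so \eqref{eq:select} holds.

Let $8l\le N/\ln N$ and put $q=l/N$, so that $q^\kappa\asymp\sqrt{h_2}$ and
$16q\le p_0/2$. Consider the score $T_1$ on the second subsample. By Chernoff's
bound, outside an event of probability $Ce^{-c\sqrt N}$,
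\[
\bar F(R_{(l)})\in[q/2,2q]\quad\text{and}\quad\bar F(R_{(8l)})\in[4q,16q].
\]
Then \eqref{eq:spacing} gives $\ln(R_{(l)}/R_{(8l)})\asymp\sqrt{h_2}$ and
$R_{(8l)}\ge(1+c)r_*$. By Lemmas~\ref{lem:scores}(i) and~\ref{lem:poly}(i), for
every integer $j\ge1$,
\[
\PP(\xi^*>N^{-1/3})\le\PP(H(T_1)>1)+j^jN^{1+j/3}\,\E\min\{1,H(T_1)\}^j
\le C_jN^{1-j/6}.
\]
Choose $j\ge6\kappa+9$. Outside the discarded events, \eqref{eq:order} yields
\[
c\sqrt{h_2}-4N^{-1/3}\le\ln(\hat R_{(l)}/\hat R_{(8l)})
\le C\sqrt{h_2}+4N^{-1/3}.
\]
The selection rule compares the middle quantity with $N^{-1/4}=\sqrt{h_1}$. It
thus chooses $T_2$ only if $h_2\le Ch_1$, and $T_1$ only if $h_1\le Ch_2$. Now
\eqref{eq:select} follows from Lemma~\ref{lem:scores}.
\end{proof}

\subsection{Lower Bounds}

We view an estimator as a rule that predicts whether a new observation lies in
$Q_p$. The following lemma bounds the error of such a rule when the logarithm of
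the radius is seen only up to an uncertain shift. Write $\ell=\ln r_p$.

\begin{lemma}\label{lem:shift}
Let $L$ have density $g$. Let $(\theta,Z)$ be independent of $L$, with density
$\pi$ with respect to the product of Lebesgue measure on a Euclidean space and a
$\sigma$-finite measure. Let $\omega(\theta,z)$ be a real-valued and $D(z)$ a
vector-valued measurable function. Write $\pi_\pm$ and $\omega_\pm$ for the
values of $\pi$ and $\omega$ at $(\theta\pm D(z),z)$. Suppose that, on a set $B$
of probability at least $1/3$,
\begin{equation}\label{eq:shift}
\pi_+\pi_-\ge e^{-2}\pi^2\qquad\text{and}\qquad
s/10\le|\omega_+-\omega_-|\le s .
\end{equation}
Then every measurable $\{0,1\}$-valued function $\phi$ satisfies
\[
\PP\bigl(\phi(L+\omega(\theta,Z),Z)\ne\ind\{L\ge\ell\},\ L\ge\ell-s\bigr)
\ge c\,s\,\underline g(s).
\]
\end{lemma}

\begin{proof}
Given $(\theta,Z)=(\theta,z)$, the probability in question is
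\[
\mathcal E(\theta,z)=\int_{y-\omega\ge\ell-s}g(y-\omega)\,
\bigl|\phi(y,z)-\ind\{y-\omega\ge\ell\}\bigr|\,\mathrm dy .
\]
Let $(\theta,z)\in B$, and let $y$ lie between $\ell+\omega_-$ and
$\ell+\omega_+$. The two indicators $\ind\{y-\omega_\pm\ge\ell\}$ differ, and
both points $y-\omega_\pm$ lie in $[\ell-s,\ell+s]$. Hence
$\mathcal E_++\mathcal E_-\ge s\,\underline g(s)/10$ on $B$. Since $D$ does not
depend on $\theta$, translation invariance gives
\[
2\int\pi\mathcal E=\int(\pi_+\mathcal E_++\pi_-\mathcal E_-)
\ge\frac{s\,\underline g(s)}{10}\int_B\min\{\pi_+,\pi_-\}.
\]
Finally, by the Cauchy--Schwarz inequality,
$2\int_B\min\{\pi_+,\pi_-\}\ge\bigl(\int_B\sqrt{\pi_+\pi_-}\bigr)^2\ge(3e)^{-2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:single}(ii) and (iii)]
We may assume $s\le1/10$. Draw $\Sigma$ from a prior, and then draw
$X_0,X_1,\dots,X_n$ from \eqref{eq:model} with $\mu=0$. Let $\hat Q$ be based on
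$X_1,\dots,X_n$, and put $L=\ln R_0$. Since $\PP(L\ge\ell-s)\le2p$,
\begin{equation}\label{eq:bayes}
2p\sup_\Sigma\E\min\{1,\Loss(\hat Q)\}\ge
\PP\bigl(\ind\{X_0\in\hat Q\}\ne\ind\{L\ge\ell\},\ L\ge\ell-s\bigr).
\end{equation}
We bound the right-hand side by Lemma~\ref{lem:shift} in three cases. In the
first two, $F$ is arbitrary and $s\le cn^{-1/2}$.

\emph{Case 1: $d\ge2(n+1)$.} Put $m=n+1$, and split $R_iS_i=(V_i',V_i'')$ with
$V_i'\in\RR^m$. Let $M$ be an independent $(d-m)\times m$ matrix of independent
standard normal entries. For $\varepsilon>0$, put
\[
X_i=(V_i',\ MV_i'+\varepsilon V_i''),\qquad i=0,\dots,n.
\]
Given $M$, this is an invertible linear image of $R_iS_i$, so it defines a prior
on $\Sigma$. The square matrix $(V_0',\dots,V_n')$ is almost surely invertible.
Given all $R_iS_i$, the matrix $M(V_0',\dots,V_n')$ therefore has a Lebesgue
density. Translations are continuous in $L^1$, so by dominated convergence the
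law of $(L,X_0,\dots,X_n)$ converges in total variation, as $\varepsilon\to0$,
to the law obtained with $\varepsilon=0$. We may thus take $\varepsilon=0$ on the
right-hand side of \eqref{eq:bayes}.

Let $\theta=\ln(\|V_0'\|/R_0)$ and $Z=(M,V_0'/\|V_0'\|,V_1',\dots,V_n')$. Then
$L$, $\theta$ and $Z$ are independent, and $X_0,\dots,X_n$ are functions of
$(L+\theta,Z)$. Take $\omega=\theta$ and $D=s/2$. The variable $e^{2\theta}$ is
beta distributed with mean $m/d$, and the density of $\theta$ is proportional to
$e^{m\theta}(1-e^{2\theta})^{(d-m)/2-1}$. The second derivative of its logarithm
is at least $-2d\,e^{2\theta}/(1-e^{2\theta})^2$. The set
$B=\{e^{2\theta}\le3m/(2d)\}$ has probability at least $1/3$ by Markov's
inequality. Within distance $s/2$ of $B$ we have $e^{2\theta}\le1.7m/d\le0.85$,
so the second derivative is at least $-Cm$ there. Hence
$\pi_+\pi_-\ge e^{-Cms^2}\pi^2$ on $B$, and \eqref{eq:shift} holds.

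\emph{A construction for $d<2(n+1)$.} Let $\Omega=\Sigma^{-1}=M\tp M/\nu$, where
$M$ is now a $\nu\times d$ matrix of independent standard normal entries. Let
$\eta\le1/10$ be an absolute constant, to be fixed below. By
\cite[Theorem 4.6.1]{Ver18}, we can choose $\nu$ with $d\le\nu\le Cn$ so that
$B_1=\{\|\Omega-I\|\le\eta\}$ has probability at least $0.99$.

We also reveal a random set $J\subset\{1,\dots,n\}$ to the prediction rule.
Given all other variables, each $i$ is included independently with probability
$\zeta(R_i)$. The function $\zeta$ will be chosen so that
\begin{equation}\label{eq:J}
\E|J|\le d^2/C_0 .
\end{equation}
Put $U_0=X_0/\|X_0\|$, $\theta=\Omega$, $Z=(U_0,X_1,\dots,X_n,J)$, and
\[
v_0=U_0\tp\Omega U_0,\qquad v_i=X_i\tp\Omega X_i\quad(i\ge1),\qquad
\omega=-\tfrac12\ln v_0 .
\]
Then $L$ is independent of $(\theta,Z)$, and $X_0=e^{L+\omega}U_0$. Given
$\Omega$, the density of $U_0$ on the sphere is proportional to
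$(\det\Omega)^{1/2}v_0^{-d/2}$, and that of $X_i$ is proportional to
$(\det\Omega)^{1/2}v_i^{-d/2}g(\ln\sqrt{v_i})$. Multiplying by the Wishart
density, we obtain for positive definite $\Omega$
\begin{equation}\label{eq:joint}
\pi(\Omega,Z)\propto(\det\Omega)^{(\nu+n-d)/2}\,e^{-\nu\tr\Omega/2}
\prod_{i=0}^nv_i^{-d/2}\prod_{i\in J}f_1(v_i)\prod_{i\notin J}f_0(v_i),
\end{equation}
where $f_1(v)=g(\ln\sqrt v)\,\zeta(\sqrt v)$ and
$f_0(v)=g(\ln\sqrt v)\,(1-\zeta(\sqrt v))$. Here and below, $i\notin J$ refers
to $1\le i\le n$.

In the space of symmetric matrices with the Frobenius inner product, let
$\mathcal V$ be the span of $I$ and the matrices $X_iX_i\tp$, $i\in J$. Let
$D_0$ be the projection of $U_0U_0\tp$ onto $\mathcal V^\perp$. It is a function
of $Z$ alone, and
\begin{equation}\label{eq:D}
\tr D_0=0,\qquad X_i\tp D_0X_i=0\quad(i\in J),\qquad
U_0\tp D_0U_0=\|D_0\|_F^2\le1 .
\end{equation}
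We take $D=tD_0$ with $t=s/2$, and write
$\tilde D=\Omega^{-1/2}D_0\Omega^{-1/2}$.

We first show that $D_0$ is not small. Extend $I/\sqrt d$ to an orthonormal
basis of $\mathcal V$ by at most $|J|$ traceless matrices $E_j$. With
$z=\Omega^{-1/2}S_0$ we have $U_0=z/\|z\|$, and so
\[
1-\|D_0\|_F^2=\frac1d+\frac{\Xi}{\|z\|^4},\qquad\Xi=\sum_j(z\tp E_jz)^2 .
\]
The direction $S_0$ is independent of $\Omega$ and the $E_j$. On $B_1$, Bessel's
inequality gives
$\sum_j(\tr\Omega^{-1}E_j)^2\le\|\Omega^{-1}-I\|_F^2\le4d\eta^2$. Hence
\eqref{eq:quad} and \eqref{eq:J} give
$\E(\Xi\ind_{B_1})\le4\eta^2+4/C_0$. Fix $\eta$ small and $C_0$ large, so that
$B_2=B_1\cap\{\Xi\le1/5\}$ has probability at least $0.98$. On $B_2$ we have
$\|z\|^{-4}\le1.21$, and therefore $\|D_0\|_F^2\ge1/4$ because $d\ge2$. The
matrices $\Omega\pm D$ are positive definite on $B_2$, and
\[
|\omega_+-\omega_-|=\operatorname{artanh}\bigl(t\|D_0\|_F^2/v_0\bigr)
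\in[s/10,s].
\]
This is the second condition in \eqref{eq:shift}.

For the first condition, consider the contribution of each factor of
\eqref{eq:joint} to $\pi_+\pi_-/\pi^2$ on $B_2$. The exponential factor
contributes $1$. So do the factors $f_1(v_i)$, by \eqref{eq:D}. Each factor
$v_i^{-d/2}$ is log-convex in $\Omega$ and contributes at least $1$. Finally,
\[
\frac{\det(\Omega+D)\det(\Omega-D)}{(\det\Omega)^2}=\det(I-t^2\tilde D^2)
\ge1-t^2\|\tilde D\|_F^2\ge1-2t^2 .
\]
Since $\nu\le Cn$ and $t\le cn^{-1/2}$, we conclude that, on $B_2$,
\begin{equation}\label{eq:ratio}
\frac{\pi_+\pi_-}{\pi^2}\ge e^{-1}\prod_{i\notin J}
\frac{f_0(v_i(1+t\delta_i))\,f_0(v_i(1-t\delta_i))}{f_0(v_i)^2},
\qquad\delta_i=S_i\tp\tilde DS_i .
\end{equation}

\emph{Case 2: $d<2(n+1)$ and $d^2\ge C_0n$.} Take $\zeta\equiv1$. Then
\eqref{eq:J} holds and the product in \eqref{eq:ratio} is empty, so
\eqref{eq:shift} holds on $B_2$. Cases 1 and 2 together prove part (ii).

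\emph{Case 3: $d<2(n+1)$, $d^2<C_0n$, $F=F_\kappa$ and $s\le ch$.} Put
$\alpha=1/\kappa\in(0,2)$. The variables $Y_i=-2\ln R_i=-\ln v_i$ have density
$y^{\alpha-1}e^{-y}/\Gamma(\alpha)$. Since $0<\alpha<2$,
\begin{equation}\label{eq:gammaint}
\E\frac1{Y_i^2+\varepsilon^2}\le
C\int_0^\infty\frac{y^{\alpha-1}}{y^2+\varepsilon^2}\,\mathrm dy
\le C\varepsilon^{\alpha-2},\qquad\varepsilon>0 .
\end{equation}
Let $\zeta(R_i)=\varepsilon^2/(Y_i^2+\varepsilon^2)$. Then
$\E|J|\le Cn\varepsilon^\alpha$, so \eqref{eq:J} holds if $\varepsilon$ is a
sufficiently small constant multiple of $(d^2/n)^\kappa$. With this choice of
$\zeta$,
\[
\ln f_0(e^{-y})=\varphi(y):=(\alpha+1)\ln y-y-\ln(y^2+\varepsilon^2)+\text{const},
\qquad y>0 .
\]
We have $|\varphi'(y)|+|\varphi''(y)|\le C(1+y^{-2})$, uniformly in
$\varepsilon$. If $|x|\le\frac14\min\{1,y\}$, then $|\ln(1+x)|\le y/3$. On this
interval the second derivative of $x\mapsto\varphi(y-\ln(1+x))$ is thus at most
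$C(1+y^{-2})$ in absolute value. Put
\[
\Theta=\sum_{i\notin J}\delta_i^2\,(1+Y_i^{-2}).
\]
If $t^2\Theta\le1/16$, then $|t\delta_i|\le\frac14\min\{1,Y_i\}$ for every
$i\notin J$, and the product in \eqref{eq:ratio} is at least $e^{-Ct^2\Theta}$.

It remains to bound $\Theta$. Since $\E\|\Omega-I\|_F^2=d(d+1)/\nu\le C$ in the
present case, the event $B_3=\{\|\Omega-I\|_F\le C\}$ has probability at least
$0.99$ for a suitable $C$. (Here we take $\nu\ge n$, as we may.) On
$B_1\cap B_3$ we have $\|\tilde D\|_F\le2$ and, by \eqref{eq:D},
$|\tr\tilde D|=|\tr((\Omega^{-1}-I)D_0)|\le C$. Condition on $\Omega$, $J$, all
radii, $S_0$ and the $S_i$ with $i\in J$. This determines $\tilde D$, while the
remaining directions are still uniform. By \eqref{eq:quad}, the conditional mean
of $\delta_i^2$ is at most $C/d^2$ on $B_1\cap B_3$. Using \eqref{eq:gammaint}
and $n\varepsilon^\alpha\le Cd^2$, we obtain
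\[
\E(\Theta\ind_{B_1\cap B_3})
\le\frac{Cn}{d^2}\,\E\frac{Y_1^2+1}{Y_1^2+\varepsilon^2}
\le\frac{Cn}{d^2}(1+\varepsilon^{\alpha-2})
\le C(n+\varepsilon^{-2})\le Ch^{-2}.
\]
By Markov's inequality, $B=B_2\cap B_3\cap\{\Theta\le Ch^{-2}\}$ has probability
at least $0.96$ for a suitable $C$. If $s\le ch$ with $c$ small enough, the
product in \eqref{eq:ratio} is at least $e^{-1}$ on $B$, and \eqref{eq:shift}
holds. As $h\le n^{-1/2}$, the three cases together prove part (iii).
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:minimax}]
For $\kappa=0$, let $F_\kappa$ be the standard Pareto distribution, for which
$\lambda=1$. For $\kappa>0$, under $F_\kappa$ and in the range $\bar G\le1/2$,
we have $\bar G(-y/2)\asymp y^{1/\kappa}$ and $g(-y/2)\asymp y^{1/\kappa-1}$. In
both cases $F_\kappa\in\mathcal F(\kappa,K')$, with $K'$ depending only on
$\kappa$. Put $K_0(\kappa)=2^{1+\kappa}K'$.

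We first obtain the term $(np)^{-1/2}$ by a two-point argument with $\mu=0$ and
$\Sigma=I$. Let $g$, $\bar G$ and $r_q$ refer to $F_\kappa$, and put
$\varepsilon=\frac14\min\{1,(np)^{-1/2}\}$. Define $\tilde g$ by multiplying $g$
by $1+\varepsilon$ above $\ln r_p$ and by $1-\varepsilon$ between $\ln r_{2p}$
and $\ln r_p$. The survival function of $\tilde g$ lies between $\bar G$ and
$(1+\varepsilon)\bar G$, so the new distribution belongs to
$\mathcal F(\kappa,K_0)$. Let $P$ and $\tilde P$ be the two laws of $X$. Their
$\chi^2$-divergence is $2p\varepsilon^2\le1/(8n)$. By Pinsker's inequality, the
laws of the two samples are within $1/4$ in total variation. The two target
regions differ on the shell $\{r_p\le\|x\|<r_{p/(1+\varepsilon)}\}$. This shell
has $P$-probability $p\varepsilon/(1+\varepsilon)$, and $\tilde P\ge P$ on it.
The two truncated losses of any set therefore add up to at least
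$\varepsilon/2$, and the minimax risk is at least $3\varepsilon/16$.

If $\kappa\le1/2$, then $h/p^\kappa\le(np)^{-1/2}$ and we are done. For any
$F\in\mathcal F(\kappa,K)$ and $s\le cp^\kappa$, relation \eqref{eq:spacing}
shows that $[r_pe^{-s},r_pe^s]\subset[r_{2p},r_{p/2}]$. Consequently,
\begin{equation}\label{eq:glower}
\bar F(r_pe^{-s})\le2p\qquad\text{and}\qquad\underline g(s)\ge cp^{1-\kappa}.
\end{equation}
For $\kappa>1/2$, apply Theorem~\ref{thm:single}(iii) with
$s=c\min\{h,p^\kappa\}$. This gives the lower bound $c\min\{1,h/p^\kappa\}$. The
larger of the two lower bounds is at least $c\psi$.
\end{proof}

\section{Proofs of Section~\ref{sec:extra}}

\begin{proof}[Proof of Theorem~\ref{thm:tv}]
Rescale $R$ so that $r_*=1$. Integrating \ref{a:smooth} gives, for $y\ge0$,
\begin{equation}\label{eq:fisher}
g(y)\le\int_y^\infty|g'|\le2K\bar G(y)^{1-\kappa},\qquad
\int_y^\infty\bigl((\sqrt g)'\bigr)^2\le C\,\bar G(y)^{1-2\kappa}.
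\end{equation}
The second bound uses $\kappa<1/2$. Local absolute continuity of $\sqrt g$
follows by considering $\sqrt{g+\varepsilon}$ and letting $\varepsilon\to0$. Put
$q=2k/n\le p_0/2$ and $y_0=\ln r_q$. Since $g\le2K$ on $[0,\infty)$, we have
$y_0\ge p_0/(4K)$.

Condition on the pilot sample, and suppose first that $H\le cq^\kappa$. We
compare the laws of $y_0\vee\ln\hat R$ and $y_0\vee\ln R$ in the squared
Hellinger distance $\int(\sqrt{\mathrm dP_1}-\sqrt{\mathrm dP_2})^2$. Fix a
direction $S=s$ with $\xi=\xi(s)\le c_1:=\min\{1/4,p_0/(8K)\}$. If $R<1$, then
$\ln\hat R\le\xi<y_0$ by \eqref{eq:basic}. If $\ln R=y\ge0$, then
\[
\ln\hat R=\chi(y):=y+\tfrac12\ln\bigl(u_2(s)+u_1(s)e^{-y}+u_0e^{-2y}\bigr),
\]
where $|\chi(y)-y|\le\xi$ and $|\chi'(y)-1|\le2\xi$. On $(y_0,\infty)$, the
conditional density of $\ln\hat R$ is therefore $\tilde g=(g\circ b)\,b'$, where
$b=\chi^{-1}$ satisfies $|b(z)-z|\le\xi$ and $|b'(z)-1|\le4\xi$. By the
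Cauchy--Schwarz inequality,
\[
\bigl(\sqrt{g(b(z))}-\sqrt{g(z)}\bigr)^2
\le\xi\int_{z-\xi}^{z+\xi}\bigl((\sqrt g)'\bigr)^2 .
\]
Together with \eqref{eq:fisher}, this gives
\begin{align*}
I:=\int_{y_0}^\infty\bigl(\sqrt{\tilde g}-\sqrt g\bigr)^2
&\le2\int_{y_0}^\infty(g\circ b)\bigl(\sqrt{b'}-1\bigr)^2
+2\int_{y_0}^\infty\bigl(\sqrt{g\circ b}-\sqrt g\bigr)^2\\
&\le C\xi^2\,\bar G(y_0-\xi)^{1-2\kappa}
\le C\xi^2q^{1-2\kappa}\exp(2Kq^{-\kappa}\xi).
\end{align*}
The last step holds because $\lambda\le2Kq^{-\kappa}$ on $[0,y_0]$. With
$\tilde q=\int_{y_0}^\infty\tilde g$, the atoms at $y_0$ contribute
\[
\bigl(\sqrt{1-\tilde q}-\sqrt{1-q}\bigr)^2\le2(\tilde q-q)^2
\le8\bigl(\sqrt{\tilde q}-\sqrt q\bigr)^2\le8I .
\]
By Lemma~\ref{lem:poly}(i), the directions with $\xi>c_1$ have probability at
most $CH^4$. The squared Hellinger distance is convex and bounded by $2$.
Averaging over $S$ and using Lemma~\ref{lem:poly}(i) again, we bound it by
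$C(H^2q^{1-2\kappa}+H^4)$.

The squared Hellinger distance is subadditive over independent observations, and
its square root dominates the total variation distance. Given the pilot sample,
the total variation distance between the two censored samples of size $n$ is
thus at most
\[
\min\bigl\{1,\ C\sqrt n\,(Hq^{1/2-\kappa}+H^2)\bigr\}.
\]
This also holds if $H>cq^\kappa$, since then
$\sqrt n\,Hq^{1/2-\kappa}\ge c\sqrt{nq}\ge c$. By Lemma~\ref{lem:scores}(i), the
expectation of this bound is at most
$C\sqrt{n/N}\,q^{1/2-\kappa}+C\sqrt n/N$. If the censored samples coincide and
at least $k$ of the $R_i$ exceed $r_q$, then the $k$ largest values coincide. By
Chernoff's bound, fewer than $k$ exceedances occur with probability at most
$e^{-k/4}$. A maximal coupling now proves the first claim.

For \eqref{eq:oracle}, put $t=\hat x(\hat{\bm R})$. By scale equivariance,
$\hat Q=\{T_1/\sigma_{T_1}\ge t\}$. Since
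$\Loss(Q^\circ)=|\bar F(\hat x(\bm R))/p-1|$, the first claim gives
\[
\PP\bigl(|\bar F(t)/p-1|>\varepsilon\bigr)
\le\PP\bigl(\Loss(Q^\circ)>\varepsilon\bigr)+\delta .
\]
If $|\bar F(t)/p-1|\le1/2$ and $H\Lambda(p)\le c$, then Lemma~\ref{lem:region}
gives
\begin{equation}\label{eq:split}
\Loss(\hat Q)\le|\bar F(t)/p-1|+CH\Lambda(p).
\end{equation}
By \eqref{eq:fisher}, $\Lambda(p)\le Cp^{-\kappa}$. Lemma~\ref{lem:scores}(i)
and Markov's inequality therefore give
$\PP(H\Lambda(p)>c\varepsilon')\le C/(Np^{2\kappa}\varepsilon'^2)$, and
\eqref{eq:oracle} follows.
\end{proof}

For the last proof we need the following special case of the perturbation
theorem of Pere, Ilmonen and Viitasaari.

\begin{lemma}[\cite{PIV25}, Theorem 1]\label{lem:piv}
Let $F$ have extreme value index $\gamma$. Suppose that $k\to\infty$, $k/n\to0$,
$np=o(k)$, $\ln(np)=o(\sqrt k)$ and
$\sqrt k(\hat\gamma_M(\bm R)-\gamma)=O_\PP(1)$. Suppose also that
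$\max_{i\le k+1}|\hat R_{(i)}/R_{(i)}-1|=O_\PP(h_n)$, where
$z_n=h_nU(n/k)/a(n/k)=O(k^{-1/2})$. Then
\[
\hat\gamma_M(\hat{\bm R})-\hat\gamma_M(\bm R)=O_\PP(z_n),\qquad
\frac{\hat x_p(\hat{\bm R})-\hat x_p(\bm R)}{a(n/k)\,q_\gamma(t_n)}=O_\PP(z_n).
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:moment}]
The estimator does not involve $p_0$, so we may choose $p_0$ so small that
\eqref{eq:hazard} holds up to constant factors for $t\ge1/p_0$. Assumption
\ref{a:p} implies $\ln t_n=o(\sqrt k)$, and hence $\ln(np)=o(\sqrt k)$. For
$\gamma<0$ it also implies $t_n^{-\gamma}=o(\sqrt k)$. By
\cite[Corollary 4.2.2 and Theorem 4.3.1]{dHF06}, under \ref{a:tail}--\ref{a:p},
\begin{equation}\label{eq:classical}
\sqrt k\bigl(\hat\gamma_M(\bm R)-\gamma\bigr)=O_\PP(1),\qquad
\sqrt k\,\frac{\hat x_p(\bm R)-r_p}{a(n/k)\,q_\gamma(t_n)}=O_\PP(1).
\end{equation}

Lemma~\ref{lem:scores}(i) gives $H=O_\PP(n^{-1/2})$. By
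Lemma~\ref{lem:poly}(i) and a union bound, $\xi^*=O_\PP(h_n)$ with
$h_n=n^{-1/2}\ln n$. Since $R_{(k+1)}$ converges in probability to
$U(\infty)>r_*$, \eqref{eq:order} gives the bound on the order statistics that
is required in Lemma~\ref{lem:piv}.

The function $|A_0|$ is regularly varying, so $|A_0(t)|\ge t^{-b}$ for some
$b>0$ and all large $t$. Thus \ref{a:k} implies $k=O((n/k)^{2b})$, and $n/k$
grows at least like a power of $n$. By \eqref{eq:hazard} and $\gamma>-1/2$,
\[
\sqrt k\,z_n=\ln n\,\sqrt{\frac kn}\;\frac{U(n/k)}{a(n/k)}\to0 .
\]
Lemma~\ref{lem:piv} now gives the first claim. It also shows that
\eqref{eq:classical} holds with $\hat{\bm R}$ in place of $\bm R$. Since
$t^{-\gamma}a(t)$ has a finite positive limit,
$a(1/p)\sim a(n/k)\,t_n^\gamma$. Hence, by \ref{a:p},
\[
\frac{\hat x_p(\hat{\bm R})-U(1/p)}{a(1/p)}
=O_\PP\left(\frac{q_\gamma(t_n)}{t_n^\gamma\sqrt k}\right)=o_\PP(1).
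\]
For each $x>1$, the definition of the index $\gamma$ then shows that
$\hat x_p(\hat{\bm R})$ lies between $U(1/(xp))$ and $U(x/p)$ with probability
tending to one. Therefore $\bar F(\hat x_p(\hat{\bm R}))/p\to1$ in probability.

Inequality \eqref{eq:split} does not use \ref{a:smooth}, so it remains to check
that $\Lambda(p)=o(\sqrt n)$. We use \eqref{eq:hazard}. For $\gamma>0$,
$\Lambda(p)=O(1)$. For $\gamma=0$, $\Lambda(p)=O(\ln n+\ln t_n)=o(\sqrt n)$. For
$-1/2<\gamma<0$,
\[
\Lambda(p)=O(p^\gamma)=O\bigl(t_n^{-\gamma}(n/k)^{-\gamma}\bigr)
=o\bigl(\sqrt k\,\sqrt{n/k}\bigr)=o(\sqrt n).\qedhere
\]
\end{proof}

\end{document}
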